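# Sharp Limits for Parameter Recovery from Exact Samples of a Differential Equation with an Unknown Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Manor and Kohandel showed that an unknown constant and an unknown function in a differential equation can be separated when the trajectory revisits a level with a different value of a known coefficient. We determine how accurately the constant is fixed by noise-free samples of the state taken with time step $h$. If the function has Hölder smoothness $s$ and the trajectory has a generic turning point, the error is $O(h^{E(s)})$, where $E(s)$ equals $2s$ for $s\le1$, $(3s+1)/2$ for $1\le s\le3$, and $2s-1$ for $s\ge3$. No derivative data are needed. We construct pairs of systems that agree exactly at every sample and show that none of these exponents can be improved. For $1<s<3$ and most positions of the sampling grid, the rate is strictly better than anything that follows from imposing the equation at the sample points, even with exact derivatives.

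## 1. Introduction

Physics-Informed Neural Networks (Raissi et al., 2019), Universal Differential Equations (Rackauckas et al., 2020), and their combination (Podina et al., 2023) fit models in which part of the dynamics is unknown. When a model contains both an unknown constant and an unknown function, the function may absorb a change in the constant. A perfect fit can then report the wrong value.

Manor and Kohandel (2025) gave a condition that excludes this for terms of the form $\beta g(y)+C(x)u(y)$: two data points should have the same $y$ and different $C$. Since finite data rarely contain an exact match, they also bounded the error for Lipschitz $u$ in terms of the mismatch. Their theorems assume exact derivatives, while their final experiments use only sampled states, with datasets of varying length. This leaves open how much ambiguity remains at a given sampling step.

In this work, we find the order of that ambiguity for every smoothness $s>0$. It is $h^{E(s)}$, where

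$$
E(s)=\begin{cases}2s,&0<s\le1,\\ (3s+1)/2,&1\le s\le3,\\ 2s-1,&s\ge3.\end{cases}
$$

We make three contributions. First, we prove that states alone determine $\beta$ to this accuracy. Second, we construct systems with identical samples whose constants differ by this amount. In particular, $h^2$ is the limit under the Lipschitz hypothesis of Manor and Kohandel. Third, we prove a separate lower bound for arguments that, like theirs, use the equation only at the data points.

Section 2 sets up the problem, and Section 3 contains the theorems. Section 4 checks the hypotheses in two biological models, Section 5 compares the rates, and Section 6 discusses related methods and limitations. The lower bounds are proved in the Appendix.

## 2. Background and Related Work

Structural identifiability asks whether a continuous, noise-free record determines the unknowns. Loman et al. (2026) develop this theory for unknown functions, and Pan and Bölcskei (2026) give stability bounds in terms of whole solution sets. For analytic models with finitely many parameters, finitely many exact measurements generically suffice (Sontag, 2002). With an unknown function and noisy samples, minimax lower bounds for the vector field are due to Schötz and Siebel (2024). Our problem has an unknown function, finitely many samples, and no noise.

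### 2.1 The Model and the Chemotherapy Example

Let $y$ be the first coordinate of $x\in\mathbb R^n$, and consider

$$
\dot y=\beta g(y)+C(x)u(y)+d(x),\qquad \dot x_i=f_i(x)\quad(2\le i\le n).\tag{1}
$$

The functions $g,C,d,f_i$ are known and smooth, while $\beta$ and $u$ are unknown. Taking $x=(y,t)$ includes the chemotherapy model with a prescribed drug concentration,

$$
\dot N=\beta N(1-N)-C(t)u(N).\tag{2}
$$

Write $(\beta^*,u^*)$ for the true pair and $x^*$ for the true trajectory on a compact interval $J$. Suppose that another pair gives the same derivative at two data points $x,x'$, and that $u-u^*$ is $L$-Lipschitz. Dividing by $C$ and subtracting gives

$$
|\beta-\beta^*|\le\frac{L|y-y'|}{|g(y)/C(x)-g(y')/C(x')|}.
$$

This is the elimination behind Theorem 3.5 of Manor and Kohandel. The denominator printed in their Remark 3.6 differs from this one; we use neither formula below.

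### 2.2 Problem of Resolution

For $s>0$, put $k=\lceil s\rceil-1$. Let $\|u\|_s$ be the sum of the supremum norms of $u,\dots,u^{(k)}$ on $\mathbb R$ and the $(s-k)$-Hölder seminorm of $u^{(k)}$. Thus $s=1$ is the Lipschitz case. We assume $\|u^*\|_s<\infty$, cutting $u^*$ off away from the trajectory if necessary. Fix $L>0$, and call $(\beta,u)$ *admissible* if

$$
|\beta-\beta^*|+\|u-u^*\|_s\le L.
$$

The sample times are the points $t_j=(j+\theta)h$ in $J$, where $\theta\in[0,1)$ is the *phase*. An admissible pair *fits the samples* if (1) has a solution $x$ on $J$ with $x(t_j)=x^*(t_j)$ for every $j$. Define

$$
R_s(h,\theta)=\sup\{|\beta-\beta^*|:(\beta,u)\text{ fits the samples}\}.
$$

Every admissible exact fit has error at most $R_s$. Conversely, when two systems have the same samples, every estimator misses one of their constants by at least half the difference.

Throughout, $h$ is sufficiently small. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the true system, $s$ and $L$. They do not depend on $h$, $\theta$ or the competing pair.

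## 3. Establishing the Optimal Resolution

A trajectory that revisits a level must turn around. We place the turn at an interior time $t=0$ of $J$, and write $Y=y^*(0)$ and $c(t)=C(x^*(t))$. The turning point is *regular* if

$$
\dot y^*(0)=0,\qquad a:=\ddot y^*(0)\text{ exists and is nonzero},\qquad g(Y)\,c(0)\,\dot c(0)\ne0.
$$

It is *skew* if, in addition,

$$
y^*(t)=Y+\tfrac a2t^2\bigl(1+\gamma t+o(t)\bigr)\quad\text{with }\gamma\ne0.\tag{3}
$$

For a smooth trajectory, $\gamma=\dddot y^*(0)/(3a)$. Replacing $y$ by $-y$ if needed, we assume $a<0$ in all proofs.

For small $t$, let $\sigma(t)$ be the time on the other side of $0$ with $y^*(\sigma(t))=y^*(t)$. Substitution in (3) gives

$$
\sigma(t)=-t-\gamma t^2+o(t^2).\tag{4}
$$

### 3.1 Accuracy Guaranteed by a Turning Point

We first bound the distance between two trajectories that share their samples.

**Lemma 3.1.** *Suppose that the turning point is regular and that $(\beta,u)$ fits the samples with solution $x$. For $t\in J$,*

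$$
|x(t)-x^*(t)|\lesssim h\omega^s,\qquad|\dot x(t)-\dot x^*(t)|\lesssim\omega^s,
$$

*with $\omega=h$. If $s\ge1$, the same bounds hold with $\omega=(|t|+h)h$.*

*Proof.* Admissible vector fields are uniformly bounded near the true orbit, and every time is within $h$ of a sample time. Hence $x$ stays near the orbit and $|\dot x|\lesssim1$.

Fix an integer $M\ge2s+3$ and a closed interval $I\subset J$ of length $Mh$ containing $t$. Suppose that $y$ and $y^*$ vary by $O(\omega)$ on $I$, where $\omega\ge h^2$. Replace $u$ in (1) by its Taylor polynomial $P$ of degree $\lceil s\rceil-1$ at $y(t)$. Let $\tilde x$ solve this smooth system with $\tilde x(t)=x(t)$, and define $\tilde x^*$ from the true system in the same way.

The curve $x$ solves the smooth system up to a defect $O(\omega^s)$. Gronwall's inequality gives $|\tilde x-x|\lesssim h\omega^s$ on $I$, and likewise for $x^*$. Thus $\tilde x-\tilde x^*$ is $O(h\omega^s)$ at $M$ consecutive sample times, and its $M$th derivative is uniformly bounded. Lagrange interpolation gives, on $I$,

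$$
|(\tilde x-\tilde x^*)^{(k)}|\lesssim h^{-k}(h\omega^s+h^M)\lesssim h^{1-k}\omega^s,\qquad k=0,1,2.\tag{5}
$$

At time $t$, the smooth solutions have the same values and first derivatives as the original ones. The claimed bounds therefore hold for this $\omega$.

The choice $\omega=h$ is always allowed. For $s\ge1$ it gives $|y-y^*|\lesssim h^2$ on $J$. Since $|\dot y^*|\lesssim|t|+h$ on $I$, we may then take $\omega=(|t|+h)h$. ∎

**Theorem 3.2 (Accuracy from States Alone).** *Suppose that the trajectory of (1) has a regular turning point, which is skew if $1<s<3$. Then, for every phase,*

$$
R_s(h,\theta)\lesssim h^{E(s)}.
$$

*Proof.* Let $(\beta,u)$ fit the samples. Put $b=\beta-\beta^*$ and $e=y-y^*$. The integral of $\dot e$ between consecutive sample times is zero.

**The case $s\le1$.** Choose $\tau>0$ so that, for $0<|t|\le\tau$, we have $y^*(t)<Y$, $c(t)\neq0$, and

$$
g(y^*)\,\dot y^*\,\bigl(1/c(t)-1/c(0)\bigr)
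$$

has one strict sign. Regularity makes this possible. Fix $Y'$ with $\max y^*(\pm\tau)<Y'<Y$, and a smooth $\phi\ge0$ that vanishes on $(-\infty,Y']$ and has $\phi(Y)>0$. For every continuous $v$,

$$
\int_{-\tau}^{\tau}\phi(y)v(y)\dot y\,dt=0,\tag{6}
$$

because both endpoints of $y$ lie below $Y'$. Multiplying the first equation of (1) by $\phi(y)\dot y/C(x)$ and integrating therefore eliminates $u$:

$$
\beta\,\mathcal B[x]=\mathcal A[x],\qquad
\mathcal B[x]=\int_{-\tau}^{\tau}\frac{\phi(y)g(y)\dot y}{C(x)}\,dt,\qquad
\mathcal A[x]=\int_{-\tau}^{\tau}\frac{\phi(y)\dot y\,(\dot y-d(x))}{C(x)}\,dt.
$$

Subtracting (6) with $v=g/c(0)$ shows that $\mathcal B[x^*]\ne0$.

By Lemma 3.1, the differences $\mathcal B[x]-\mathcal B[x^*]$ and $\mathcal A[x]-\mathcal A[x^*]$ have the form $\int\dot e\,\Psi\,dt+O(h^{s+1})$. The weights are, respectively,

$$
\Psi=\phi(y^*)g(y^*)/c,\qquad\Psi=\phi(y^*)\bigl(\dot y+\dot y^*-d(x^*)\bigr)/c.
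$$

Both are uniformly $s$-Hölder and vanish near $\pm\tau$. Subtracting a constant from $\Psi$ on each sampling interval gives $\int\dot e\,\Psi\,dt=O(h^{2s})$. Hence $b\,\mathcal B[x^*]=O(h^{2s})$.

**The case $s\ge3$.** Use the smooth solutions of Lemma 3.1 at $t=0$, with $\omega=h^2$. Differentiating their equation gives

$$
\ddot{\tilde y}=\bigl(\beta g'(\tilde y)+CP'(\tilde y)\bigr)\dot{\tilde y}+(\nabla C\cdot\dot{\tilde x})P(\tilde y)+\nabla d\cdot\dot{\tilde x}.
$$

At time $0$ we have $\dot y^*=0$ and $\dot x-\dot x^*=O(h^{2s})$. Thus

$$
\ddot{\tilde y}(0)-\ddot{\tilde y}^*(0)=\dot c(0)\bigl(u(y(0))-u^*(Y)\bigr)+O(h^{2s}).
$$

By (5), $u(y(0))-u^*(Y)=O(h^{2s-1})$. Equation (1) at time $0$ gives

$$
b\,g(Y)+c(0)\bigl(u(y(0))-u^*(Y)\bigr)=O(h^{2s}),
$$

so $b=O(h^{2s-1})$.

**The case $1<s<3$.** Here $u^*$ is continuously differentiable. In the differentiated equation for $y^*$, the term containing $(u^*)'$ carries the factor $\dot y^*=O(|t|)$, and the other terms are Lipschitz. Hence $\ddot y^*=a+O(|t|)$. It follows that $\sigma'(t)=\dot y^*(t)/\dot y^*(\sigma(t))=-1+O(|t|)$.

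We first locate two nearly matched pairs of samples. Put $\rho=\sqrt{h/|\gamma|}$ and $m(t)=-(t+\sigma(t))/h$. The distance from $\sigma(t_j)$ to the sampling grid is

$$
h\operatorname{dist}\bigl(2\theta+m(t_j),\mathbb Z\bigr).
$$

By (4), $m$ changes by more than $2$ across each of $[\rho,2\rho]$ and $[3\rho,4\rho]$. Between consecutive sample times there, it changes by $O(\rho)$. So there are sample times $p_1\in[\rho,2\rho]$, $p_2\in[3\rho,4\rho]$, and $p_1',p_2'<0$ with

$$
|p_i'-\sigma(p_i)|\lesssim\rho h,\qquad\text{and hence}\qquad|y(p_i)-y(p_i')|\lesssim\rho^2h.\tag{7}
$$

Let $\Omega=[p_2',p_1']\cup[p_1,p_2]$ and $\varepsilon=(\rho h)^s$. Set

$$
w=u-u^*+bg/c(0),\qquad Q(t)=g(y)\bigl(1/C(x)-1/c(0)\bigr).
$$

Subtracting the equations for $y$ and $y^*$ and using Lemma 3.1 gives

$$
bQ+w(y)=\frac{\dot e}{C(x)}+O(h\varepsilon),\qquad|t|\le5\rho.\tag{8}
$$

On this interval $Q(t)=Q_1t+o(\rho)$, where $Q_1=-g(Y)\dot c(0)/c(0)^2\ne0$. In particular, $|w(y(t))|\lesssim|b|\rho+\varepsilon$.

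On $\Omega$ we have $Y-y\asymp\rho^2$. Define $V=\dot y/\sqrt{Y-y}$, and define $V^*$ likewise. Then

$$
V^*=-\sqrt{2|a|}\operatorname{sign}t+O(\rho),\qquad
\dot V^*=\frac{\ddot y^*(Y-y^*)+\frac12(\dot y^*)^2}{(Y-y^*)^{3/2}}=O(1),
$$

since the terms of order $t^2$ in the numerator cancel. Lemma 3.1 also gives $|V-V^*|\lesssim\varepsilon/\rho\lesssim h$. Multiply (8) by $V$ and integrate over $\Omega$. There are three contributions.

- The expansions of $Q$ and $V$ give $\left|\int_\Omega QV\,dt\right|\gtrsim\rho^2$.
- In $\int_\Omega w(y)V\,dt$, change variables to $y$. The two passes cancel except on the two level intervals in (7). The integral is therefore $O(\rho h(|b|\rho+\varepsilon))$.
- On each sampling interval, $V/C(x)$ is within $O(h)$ of a constant. The right side therefore integrates to $O(\rho h\varepsilon)$.

Together these give $|b|\rho^2\lesssim h|b|\rho^2+\rho h\varepsilon$. Hence $|b|\lesssim\rho^{s-1}h^{s+1}\asymp h^{(3s+1)/2}$. ∎

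### 3.2 Indistinguishable Systems with Known Temporal Scaling

For the lower bounds, we take the member of (1) with a prescribed coefficient:

$$
\dot y=\beta g(y)+C(t)u(y)+d(t,y).\tag{9}
$$

Let $u^*$ be smooth, and let $F(t,y)$ be the true right side. Call the trajectory a *single excursion* if:

- it has a regular turning point at $0$, and $\dot y^*\ne0$ elsewhere on $J$;
- it has the same value at both ends of $J$;
- $g(y^*(t))C(t)\ne0$ on $J$, and $C(t)\ne C(\sigma(t))$ for $t\ne0$.

Here $\sigma$ is defined on all of $J$. The last condition says that the uniqueness hypothesis of Manor and Kohandel holds at every level visited twice.

For $t\ge0$, define

$$
r(t)=\frac{(\Lambda C)(\sigma(t))\,\sigma'(t)}{(\Lambda C)(t)},\qquad\text{where}\quad
\Lambda(t)=\exp\Bigl(-\int_0^t\partial_yF(\tau,y^*(\tau))\,d\tau\Bigr).
$$

This is the ratio of the sensitivities of the two passes to a change in $u$ at level $y^*(t)$. Call the excursion *twisted* if $r'$ never vanishes. By (4),

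$$
r'(0)=2\Bigl(\frac{\dot C(0)}{C(0)}-\partial_yF(0,Y)-\gamma\Bigr).\tag{10}
$$

Whenever this number is nonzero at a regular turning point, all sufficiently short windows $[\sigma(T),T]$ are twisted single excursions.

**Theorem 3.3 (Identical Samples, Different Constants).** *Let the trajectory of (9) be a single excursion, twisted if $s>1$. Fix $\theta_0>0$. For all small $h$ and all phases with $\operatorname{dist}(2\theta,\mathbb Z)\ge\theta_0$, some pair $(\beta,u)$ with $u$ smooth fits the samples and satisfies*

$$
|\beta-\beta^*|\gtrsim h^{E(s)}.
$$

*The constant may depend on $\theta_0$.*

**Corollary 3.4.** *For a twisted single excursion with a skew turning point, $R_s(h,\theta)\asymp h^{E(s)}$ for every $s>0$ and every fixed $\theta\notin\{0,1/2\}$. For $s\le1$, neither twist nor skewness is needed.*

**Remark 3.5.** Skewness cannot be dropped from Theorem 3.2. If $\gamma=0$ and $s>1$, the construction gives the lower bound $h^{\max\{2s-1,(4s+2)/3\}}$, as shown in the Appendix. For $1<s<3$, this is of larger order than $h^{E(s)}$.

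### 3.3 Limits of the Pointwise Equations

The theorems of Manor and Kohandel use the data only through the equations

$$
\dot y^*(t_j)=\beta g(y^*(t_j))+C(t_j)u(y^*(t_j))+d(t_j,y^*(t_j)).\tag{11}
$$

Let $P_s(h,\theta)$ be the supremum of $|\beta-\beta^*|$ over admissible pairs satisfying (11) for every $j$. The next theorem, also proved in the Appendix, limits every refinement of their argument, however many points it combines.

**Theorem 3.6 (Pointwise Equations).** *Let $s\ge1$, let the trajectory of (9) be a single excursion, and fix $\varepsilon>0$. For all small $h$, outside a set of phases of measure at most $\varepsilon$,*

$$
P_s(h,\theta)\gtrsim\begin{cases}h^{s+1},&1\le s<2,\\ h^3/\log(1/h),&s=2,\\ h^{2s-1},&s>2.\end{cases}
$$

*The constant may depend on $\varepsilon$.*

## 4. Application of the Bounds

### 4.1 Case 1: Chemotherapy Intervention

In (2), take $\beta^*=1$, $u^*(N)=N$, $C(t)=\frac12+t$ and $N(0)=\frac12$. Then $F(t,N)=N(\frac12-t-N)$. At $t=0$,

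$$
\dot N=0,\qquad\ddot N=-\tfrac12,\qquad\dddot N=\tfrac14,\qquad\partial_NF=-\tfrac12.
$$

The turning point is regular and skew, with $\gamma=-1/6$, and (10) gives $r'(0)=16/3$. Corollary 3.4 therefore applies on every sufficiently short fixed window $[\sigma(T),T]$. This one model shows that $E(s)$ is optimal for all $s$.

With $C(t)=\frac12+t+\frac14t^2$ we instead get $\gamma=0$ and $r'(0)=5$, which realizes Remark 3.5.

### 4.2 Case 2: Lotka–Volterra System

Consider $\dot y=\beta y-x_2u(y)$ and $\dot x_2=x_2(y-1)$, with $\beta^*=1$ and $u^*(y)=y$. On every nonconstant positive orbit, the prey population turns at $x_2=1$ and $y=Y\ne1$. There,

$$
\dot x_2=Y-1,\qquad\ddot y=-Y(Y-1),\qquad\dddot y=-Y(Y-1)^2.
$$

Every turning point is regular and skew. Theorem 3.2 thus applies to every window containing one in its interior.

## 5. Results

Table 1 compares the two uses of the data in Case 1.

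| Smoothness $s$ | States and times (exact order) | Pointwise equations (lower bound, most phases) |
|---|---|---|
| $1$ | $h^2$ | $h^2$ |
| $3/2$ | $h^{11/4}$ | $h^{5/2}$ |
| $2$ | $h^{7/2}$ | $h^3/\log(1/h)$ |
| $5/2$ | $h^{17/4}$ | $h^4$ |
| $3$ | $h^5$ | $h^5$ |

*Table 1. Remaining ambiguity in $\beta$ at sampling step $h$.*

For $1<s<3$, requiring a single trajectory to connect the samples determines $\beta$ better, by a power of $h$, than matching exact derivatives at all of them.

## 6. Discussion

The three parts of $E(s)$ have different causes.

- For $s\le1$, an oscillation of $u$ between sampled levels slows both passes at second order. An amplitude $h^s$ imitates a change of order $h^{2s}$ in $\beta$.
- For $1<s<3$, the sampled levels of the two passes slide past each other like the scales of a vernier. They first nearly coincide at a time of order $\sqrt h$ from the turn, which is the source of the denominator $2$ in the exponent.
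- For $s\ge3$, the samples nearest the turn dominate. They span levels of width $O(h^2)$, where $u$ is within $O(h^{2s})$ of a polynomial.

Several ingredients have precedents. The quantity $R_s$ is a local version of the radius of information (Traub et al., 1988). Eliminating an unknown response by comparing the two limbs of a loop goes back at least to Fuseau and Sheiner (1984). Integrated equations are standard in parametric ODE estimation (Dattner and Klaassen, 2015). The search for near matches resembles the argument of Bambah and Chowla (1947) on sums of two squares. The steering in the Appendix uses the classical linear and one-signed quadratic effects of a scalar control; see Beauchard and Marbach (2018).

The closest lower bounds we know are those of Gusev et al. (2026). They obtain sharp noise-free rates for the output of a known controlled equation by hiding signed area between samples of its input. In our problem the hidden object is a function of the state. A single perturbation must serve both passes and meet two interleaved sets of samples.

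Our results have limitations. The upper bound covers coupled systems, but the matching construction treats a prescribed $C(t)$ and one excursion. Further observed components or repeated excursions may give better rates in particular models. The bounds also concern exact fits, so they do not account for optimization error in a trained network.

## 7. Conclusions and Future Directions

Exact samples through a regular, skew turning point determine the constant in (1) to order $h^{E(s)}$, and the chemotherapy model shows that this guarantee cannot be improved. Open questions include the sharp rates for several excursions and for models in which the growth term is also an unknown function.

## Appendix A. Proofs of Theorems 3.3 and 3.6

Write $J=[\sigma(T),T]$. The function $\xi(t)=\operatorname{sign}(t)\sqrt{Y-y^*(t)}$ is a smooth coordinate on $J$ in which $\sigma$ becomes $\xi\mapsto-\xi$. In particular, $\sigma$ is smooth and $\sigma'<0$.

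A smooth even function of $\xi$ is a smooth function of $\xi^2$ (Whitney, 1943). Hence there is a smooth, compactly supported $\kappa$ with

$$
\kappa(y^*(t))=\tfrac12\bigl(1/C(t)+1/C(\sigma(t))\bigr).
$$

Both proofs use pairs of the form

$$
\beta=\beta^*+b,\qquad u=u^*-bg\kappa+w.
$$

Such a pair is admissible if $|b|$ is small and $\|w\|_s\le L/2$. Its equation is

$$
\dot y=F_b(t,y)+C(t)w(y),\qquad F_b=F+b\,g(y)\bigl(1-C(t)\kappa(y)\bigr).\tag{12}
$$

Along the true trajectory,

$$
F_b-F=bC(t)\delta(t),\qquad\delta(t)=\tfrac12g(y^*(t))\bigl(1/C(t)-1/C(\sigma(t))\bigr).\tag{13}
$$

We have $\delta(\sigma(t))=-\delta(t)$, and the hypotheses give $|\delta(t)|\asymp|t|$.

### A.1 Proof of Theorem 3.3

We build $w$ level by level, moving away from the turn and steering both passes at once.

**Step 1: Equations for the two passes.** Index levels by $y^*(\rho)$ for $0<\rho\le T$. The true crossing times are $\sigma_+(\rho)=\rho$ and $\sigma_-(\rho)=\sigma(\rho)$. These times and the speeds at them have absolute value of order $\rho$.

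Let $\mathcal Y(t,z)$ solve $\dot y=F_b(t,y)$ with value $Y+z$ at time $0$. For small $b$ and $z$, it exists on a fixed neighborhood of $J$. Let $\Phi_b(t,\cdot)$ be the inverse of $\mathcal Y(t,\cdot)$. Then

$$
\partial_t\Phi_b=-F_b\,\partial_y\Phi_b,\qquad\partial_y\Phi_0(t,y^*(t))=\Lambda(t).
$$

By (13) and Gronwall's inequality,

$$
\mathcal Y=y^*+O(|z|+|b|t^2),\qquad\partial_t\mathcal Y=\dot y^*+O(|z|+|bt|).\tag{14}
$$

Suppose that $\vartheta=|b|+|z|/\rho^2$ is small. By (14), the equation $\mathcal Y(t,z)=y^*(\rho)$ has exactly one root $\tau_\pm(\rho,z)$ within a small fixed multiple of $\rho$ of $\sigma_\pm(\rho)$. This root is smooth in $(\rho,z)$, and $|\tau_\pm-\sigma_\pm|\lesssim\vartheta\rho$.

Put $W(\rho)=w(y^*(\rho))$ and consider

$$
z_\pm'=\frac{\tilde\mu_\pm W}{1+\tilde\nu_\pm W},\qquad
\tilde\mu_\pm=\frac{C\,\partial_y\Phi_b\,\dot y^*(\rho)}{F_b},\qquad
\tilde\nu_\pm=\frac C{F_b},\tag{15}
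$$

where $C$, $F_b$ and $\partial_y\Phi_b$ are evaluated at $(\tau_\pm(\rho,z_\pm),y^*(\rho))$.

If $z_\pm$ solves (15), set $t(\rho)=\tau_\pm(\rho,z_\pm(\rho))$. Differentiating $\Phi_b(t(\rho),y^*(\rho))=z_\pm(\rho)$ gives $t'=\dot y^*(\rho)/(F_b+CW)$. Hence $(t(\rho),y^*(\rho))$ traces a solution of (12).

Since $\sigma_\pm'=\dot y^*(\rho)/\dot y^*(\sigma_\pm)$, the bound on $\tau_\pm-\sigma_\pm$ gives

$$
\begin{aligned}
\tilde\mu_\pm&=\mu_\pm(1+O(\vartheta)),&\mu_\pm&=(\Lambda C)(\sigma_\pm)\,\sigma_\pm',\\
\tilde\nu_\pm&=\nu_\pm(1+O(\vartheta)),&\nu_\pm&=C(\sigma_\pm)/\dot y^*(\sigma_\pm).
\end{aligned}\tag{16}
$$

The functions $\mu_\pm$ are smooth and nonzero on $[0,T]$, and $\mu_-/\mu_+=r$. The functions $\nu_\pm$ have opposite constant signs, and $|\nu_\pm|\asymp1/\rho$.

We will take $W=0$ and $z_\pm=0$ near $\rho=0$, and extend $w$ by zero outside the range of $y^*$. By (14), $\mathcal Y(t,0)$ rises to $Y$ and then falls, so it joins the two passes into one solution. We will also have $z_\pm(T)=O(|b|)$. The passes then end within $O(|b|)$ of the endpoints of $J$ and can be continued over all of $J$.

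**Step 2: The sample constraints.** Call $\rho$ a *$\pm$ mark* if $\sigma_\pm(\rho)$ is a sample time. Define

$$
Z_\pm(\rho)=\Phi_b(\sigma_\pm(\rho),y^*(\rho)).
$$

If $z_\pm(\rho)=Z_\pm(\rho)$, uniqueness of the root gives $\tau_\pm=\sigma_\pm(\rho)$. Thus the solution fits all samples provided that $z_\pm=Z_\pm$ at every $\pm$ mark. By (13),

$$
Z_\pm(0)=0,\qquad Z_\pm'=\mp\,b\,\mu_\pm\,\delta\,(1+O(|b|)).\tag{17}
$$

In particular, $|Z_\pm'|\lesssim|b|\rho$ and $|Z_\pm|\lesssim|b|\rho^2$.

Marks of the same sign are $\gtrsim h$ apart. By the phase condition, all marks are $\gtrsim h$ from $0$. For $\rho_0\le T/2$, a $+$ mark and a $-$ mark in $[0,2\rho_0]$ differ by $(j+2\theta)h+O(\rho_0^2)$ for some integer $j$. Choose $\rho_0$ to be a sufficiently small constant multiple of $\sqrt h$. Then such marks are also $\gtrsim h$ apart.

**Step 3: Where $w$ is supported.** Choose $\ell\asymp h$ so that $T/\ell$ is an integer and $3\ell$ is smaller than these three separations. For $1\le k<T/\ell$, the cell $[k\ell,(k+1)\ell]$ contains at most two marks. One of its three open thirds therefore contains none. Call this third the *band* $B_k$, and let $\rho_k\ge\ell$ be its center.

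The complement of the bands in $[0,T]$ consists of closed *gaps* $G_0,G_1,\dots$ of length at most $2\ell$, with $B_k$ between $G_{k-1}$ and $G_k$. Each gap contains at most one mark of each sign. A gap meeting $[0,\rho_0]$ contains at most one mark in total, and $G_0$ contains none. Let $p_k^\pm$ be the $\pm$ mark in $G_k$ if there is one, and any point of $G_k$ otherwise. Take $p_0^\pm=0$.

We set $W=0$ on the gaps, so $z=(z_+,z_-)$ has a constant value $z^k$ on $G_k$. On $B_k$, $W$ will be a combination of two fixed smooth functions of $\zeta=(\rho-\rho_k)/\ell$, compactly supported in $(-1/6,1/6)$. We claim that

$$
\text{coefficients of size }O\bigl(\eta(\rho_kh)^s\bigr)\text{ on every }B_k\quad\Longrightarrow\quad\|w\|_s\lesssim\eta.\tag{18}
$$

Indeed, the $j$th derivative of $\rho$ with respect to $y$ is $O(\rho^{1-2j})$. Since $\rho_k\gtrsim h$, that of $\zeta$ is $O((\rho_kh)^{-j})$. The $k$th piece of $w$ thus has $j$th derivative $O(\eta(\rho_kh)^{s-j})$ for $j\le\lceil s\rceil$, and so has norm $O(\eta)$. The pieces are supported in disjoint intervals, which proves (18).

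It remains to prescribe the $z^k$ and to steer from $z^{k-1}$ to $z^k$ across $B_k$. Fix an even smooth bump $\psi_0$ with the stated support and integral $1$. We use the following consequence of Brouwer's theorem: a continuous map on a closed ball that moves no point by more than the radius takes the center as a value.

**Step 4: Steering when $s\le1$.** Let $|b|=\eta^2h^{2s}$, and prescribe $z^k_\pm=Z_\pm(p_k^\pm)$. This meets every constraint and has $z^0=0$. The normalized required increments are

$$
\alpha_\pm=\frac{z^k_\pm-z^{k-1}_\pm}{\ell\,\mu_\pm(\rho_k)\,|b|\rho_k}.
$$

The interval $[p_{k-1}^\pm,p_k^\pm]$ contains $B_k$ and has length $O(\ell)$. By (17), $|\alpha_\pm|\asymp1$, and $\alpha_\pm$ has the sign of $\mp b\delta(\rho_k)$.

For a small $\varepsilon>0$, choose a smooth $\psi$ supported in $(-1/6,1/6)$ with

$$
\int\psi=\int\zeta\psi=0,\qquad\int\psi^2=1,\qquad\int|\psi|\le\varepsilon.
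$$

The normalized second derivative of a sufficiently narrow bump has these properties. On $B_k$, take

$$
W=|b|\rho_k\lambda_0\,\psi_0(\zeta)+\rho_k\sqrt{|b|\lambda_1}\,\psi(\zeta),
$$

where $\lambda_1>0$ and $(\lambda_0,\lambda_1)$ lies in a bounded set independent of $\varepsilon$.

As $h\to0$, we have $|W|/\rho=o(1)$. Also $\int|W|\,d\rho\lesssim\ell\rho_k(|b|+\varepsilon\sqrt{|b|})$. Starting from $z^{k-1}$, the solution of (15) therefore exists across the band and satisfies $\vartheta\lesssim|b|+\varepsilon\sqrt{|b|}$. By (16),

$$
z_\pm'=\mu_\pm W-\mu_\pm\nu_\pm W^2(1+o(1))+O\bigl((|b|+\varepsilon\sqrt{|b|})\,|W|\bigr).
$$

Because two moments of $\psi$ vanish, its contribution to $\int\mu_\pm W\,d\rho$ is $O(\ell^3\rho_k\sqrt{|b|})=o(\ell|b|\rho_k)$. The normalized increments produced by $W$ are thus

$$
\lambda_0-N_\pm\lambda_1+O(\varepsilon^2)+o(1),\qquad N_\pm=\rho_k\int\nu_\pm(\rho_k+\ell\zeta)\,\psi(\zeta)^2\,d\zeta,\tag{19}
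$$

uniformly in $k$. The numbers $N_\pm$ have opposite signs that do not depend on $k$, and $|N_\pm|\asymp1$ independently of $\varepsilon$.

Without the error terms, equating (19) to $\alpha_\pm$ gives a bounded solution with

$$
\lambda_1=\frac{\alpha_+-\alpha_-}{N_--N_+}.
$$

One choice of the sign of $b$ makes this positive and of order $1$ for every $k$. The linear system has a uniformly bounded inverse. Compose (19) with that inverse, and apply Brouwer's theorem on a ball of fixed radius about this solution inside $\{\lambda_1>0\}$. For small $\varepsilon$ and $h$, we obtain the required increments exactly.

The coefficients of $W$ are $O(\eta\rho_kh^s)$, which is $O(\eta(\rho_kh)^s)$ because $s\le1$. Fix $\varepsilon$ first, then choose $\eta$ so that (18) gives $\|w\|_s\le L/2$, and finally take $h$ small. This proves the theorem for $s\le1$.

**Step 5: Steering when $s>1$.** Let

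$$
b=\eta\min\{h^{2s-1},\ \rho_0^{s-1}h^{s+1}\}\asymp\eta h^{E(s)}.\tag{20}
$$

Near the turn, a gap constrains only one pass, and we use the freedom in the other. Let $\chi$ be Lipschitz, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put

$$
D(\rho)=\chi(\rho/\rho_0)\bigl(Z_-(\rho)-r(\rho)Z_+(\rho)\bigr).
$$

By (17), $|D|\lesssim b\rho^2$ and $|D'|\lesssim b\rho$ almost everywhere. Prescribe $z^k$ as follows.

- If $G_k$ does not meet $[0,\rho_0]$, set $z^k_\pm=Z_\pm(p_k^\pm)$.
- Otherwise, take the sign of its only mark, or $+$ if it has none, and let $p=p_k^\pm$ for that sign. Set $z^k_\pm=Z_\pm(p)$ for that sign, and determine the other coordinate from $z^k_--r(p)z^k_+=D(p)$.

Every constraint is met, and $z^0=0$. For $k\ge1$ and $i\in\{k-1,k\}$, the bounds on $Z_\pm$ and $D$ give

$$
|z^i|\lesssim b\rho_k^2,\qquad z^i_--r(\rho_k)z^i_+=D(\rho_k)+O(b\rho_kh).
$$

If $\rho_k\le\rho_0/4$, then $D$ vanishes on both adjacent gaps. In that case $z^i_--r(\rho_k)z^i_+=O(b\rho_k^2h)$.

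For an increment $\Delta=(\Delta_+,\Delta_-)$, define

$$
\mathcal N(\Delta)=\left(\frac{\Delta_+}{\ell\,\mu_+(\rho_k)},\ \frac{\Delta_--r(\rho_k)\Delta_+}{\ell^2\,r'(\rho_k)\mu_+(\rho_k)}\right).
$$

The twist condition bounds $|r'|$ away from zero. The preceding estimates and (20) give

$$
\frac{|\mathcal N(z^k-z^{k-1})|}{(\rho_kh)^s}\lesssim
\begin{cases}b\,\rho_k^{2-s}h^{-s-1},&\rho_k\le\rho_0/4,\\ b\,\rho_k^{1-s}h^{-s-1},&\rho_k>\rho_0/4,\end{cases}
\qquad\text{and both are }O(\eta).\tag{21}
$$

For the first line, it suffices to check the endpoints $\rho_k\asymp h$ and $\rho_k\asymp\rho_0$. The second line decreases in $\rho_k$.

On $B_k$, take $W=A_0\psi_0(\zeta)-A_1\psi_0'(\zeta)$, where $A=(A_0,A_1)$ satisfies $|A|\le(\rho_kh)^s$. Starting from $z^{k-1}$, the solution of (15) has $|z|\lesssim b\rho_k^2+h|A|$. Both $\vartheta$ and $|\nu_\pm W|$ are therefore $O(h^s)$, so it exists across the band and

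$$
z_\pm'=\mu_\pm W\,(1+O(h^s)).
$$

We have $\int W\,d\rho=\ell A_0$ and $\int(\rho-\rho_k)W\,d\rho=\ell^2A_1$. Since $\mu_-=r\mu_+$, the resulting increment $\Delta(A)$ satisfies

$$
\begin{aligned}
\Delta_+&=\ell\mu_+(\rho_k)A_0+O(h^2|A|),\\
\Delta_--r(\rho_k)\Delta_+&=\ell^2r'(\rho_k)\mu_+(\rho_k)A_1+O\bigl((h^3+h^{s+1})|A|\bigr).
\end{aligned}
$$

Because $s>1$, this says $\mathcal N(\Delta(A))=A+o(1)|A|$ as $h\to0$, uniformly in $k$.

Let $A^\circ=\mathcal N(z^k-z^{k-1})$. For small $\eta$, (21) places the ball with center $A^\circ$ and radius $|A^\circ|$ inside the allowed range of $A$. Brouwer's theorem gives $A$ in this ball with $\Delta(A)=z^k-z^{k-1}$. By (21) and (18), $\|w\|_s\lesssim\eta$. Taking $\eta$ small completes the proof. ∎

*Proof of Remark 3.5.* If $\gamma=0$, then $\sigma(t)=-t+O(t^3)$. Step 2 then allows $\rho_0$ to be a small multiple of $h^{1/3}$. The rest of the argument is unchanged, and the minimum in (20) has order $h^{\max\{2s-1,(4s+2)/3\}}$. ∎

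### A.2 Proof of Theorem 3.6

Write $y_j=y^*(t_j)$. By (12) and (13), the equations (11) hold exactly when

$$
w(y_j)=-b\,\delta(t_j)\quad\text{for every }j.
$$

In this proof, put $\rho_j=(|j|+1)h$ and $S=\sum_{|j|\le|J|/h+1}\rho_j^{1-s}$. Define

$$
\eta_j=\operatorname{dist}\bigl((t_j-\sigma(t_j))/h,\ \mathbb Z\bigr).
$$

On the interval of phases for which $t_j\in J$, the derivative of $(t_j-\sigma(t_j))/h$ with respect to $\theta$ is $1-\sigma'(t_j)\asymp1$. Hence the phases with $\eta_j\le v$ have measure $O(v)$. By a union bound, outside a set of phases of measure at most $\varepsilon$,

$$
\eta_j\gtrsim\varepsilon\rho_j^{1-s}/S\quad\text{for every }j.\tag{22}
$$

For distinct sample times, $|t_i|+|t_j|\ge\max\{h,|t_j|\}\gtrsim\rho_j$. Since $|\dot y^*(t)|\asymp|t|$, samples on the same pass satisfy $|y_i-y_j|\gtrsim\rho_jh$. Samples on opposite passes satisfy

$$
|y_i-y_j|\gtrsim\rho_j\,|t_i-\sigma(t_j)|\ge\rho_jh\,\eta_j.
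$$

Center a rescaled smooth bump of height $1$ at each $y_j$, with radius a sufficiently small constant multiple of $\rho_jh$. Bumps from the same pass have disjoint supports. Each support contains at most one level $y_i$ from the other pass, since such a level has $|t_i-\sigma(t_j)|<h/2$. When it contains one, multiply the bump by $(y-y_i)/(y_j-y_i)$.

The resulting function $w_j$ equals $1$ at $y_j$, vanishes at all other sampled levels, and has $\|w_j\|_s\lesssim(\rho_jh)^{-s}/\eta_j$. Thus $w=-b\sum_j\delta(t_j)w_j$ takes the required values. Treating the two passes separately and using (22) gives

$$
\|w\|_s\lesssim|b|\max_j\frac{\rho_j^{1-s}}{h^s\eta_j}\lesssim\frac{|b|\,S}{\varepsilon h^s}.
$$

We may therefore take $|b|$ to be a small constant multiple of $\varepsilon h^s/S$. Finally, $S\asymp h^{-1}$ for $1\le s<2$, $S\asymp h^{-1}\log(1/h)$ for $s=2$, and $S\asymp h^{1-s}$ for $s>2$. These give the three stated bounds. ∎
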